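\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MPS}{\mathrm{MPS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}

\title{\LARGE\bf In-Context Learning of Approximate Matrix Product States\\ from Spliced Born Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer-based neural quantum state learns in context if it predicts an unseen wavefunction from example amplitudes without changing its weights. The existing guarantee for the full state of $n$ qudits of dimension $d$ carries a factor $d^n$. We remove this factor under an assumption on entanglement alone. Our context is formed by drawing configurations from the Born distribution, splicing their prefixes and suffixes, and labeling the results with their amplitudes. We construct one Transformer, with four heads, depth $O(\log(nd\chi/\epsilon))$ and exact arithmetic, that attains expected infidelity $O(\epsilon)$ from $\mathrm{poly}(n,d,\chi,1/\epsilon)$ such examples. This holds for every state within infidelity $\epsilon$ of a matrix product state of bond dimension $\chi$ in the given site order, with no condition on smoothness, signs, incoherence or small Schmidt coefficients. The network evaluates a new tensor-train cross formula, whose analysis also covers weakly entangled continuous wavefunctions of bounded energy. For an arbitrary pure state of qudits, the same kind of data lets a classical polynomial-time algorithm find a matrix product state of bond dimension $O(n\chi/\epsilon^2)$ whose fidelity is at least the optimum at bond dimension $\chi$ minus $\epsilon$. Such a guarantee was previously known from quantum copies. The Born samples cannot be dropped, and under a pseudorandomness assumption an efficient learner cannot rely on them alone.
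\end{abstract}

\section{Introduction}

A state of $n$ qudits has $d^n$ amplitudes, so a classical description of a large system has to exploit structure. The best understood structure is limited entanglement. States with little entanglement across the cuts of a chain are close to matrix product states (MPS) \cite{VC}, and the ground states of gapped one-dimensional Hamiltonians are of this kind \cite{AKLV}. Their amplitudes can nevertheless be very irregular. They may vanish on almost all configurations, span exponentially many orders of magnitude, and carry complicated phases.

Neural quantum states represent the amplitude function by a neural network \cite{CT}. The network only sees a tiny fraction of the configurations, so its success depends on generalization. Numerical work identifies generalization, particularly of signs, as a principal obstacle \cite{West}. It also indicates that a single Transformer can serve a whole family of systems \cite{ZD}.

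Qin, Qu and Hero \cite{QQH} began a theory of this phenomenon through in-context learning (ICL). A Transformer with frozen weights reads $N$ independent examples $(x,\psi(x))$ and predicts the amplitude of a query. At a depth of order at least $nd\sqrt{N/\log N}$, they bound the squared Frobenius error of the predicted density operator by $O(C^2d^n\sqrt{\log N/N})$, where $C$ is a Barron-type constant of the function class. This error never exceeds $2$. For polynomial $N$ the bound is therefore informative only if $C$, and with it every amplitude, is at most $\mathrm{poly}(n)\,d^{-n/2}$. Even a product of identically biased qubits violates this condition. Those authors ask for assumptions that are intrinsic to quantum states, which leads to the following problem.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{\centering{\bf Question}: Is limited entanglement enough for a fixed Transformer to learn an entire many-body state, to high fidelity, from a context of polynomial length?}}
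\medskip

We show that it is, provided that the context contains \emph{splices}: configurations assembled from the beginning of one Born sample and the end of another. The splices are fixed before any label is read, and they do not depend on the query. One Transformer of logarithmic depth then learns every state that is close to an MPS in the given site order (Theorem~\ref{thm:tf}). For an exact MPS of bond dimension $\chi$, the expected infidelity is $O(\chi^2\sqrt{n^5d/N})$. The rate $N^{-1/2}$ of \cite{QQH} is thus retained, and the exponential prefactor becomes a polynomial.

The underlying result is a statement about tensors (Theorem~\ref{thm:main}). A closed-form cross approximation, built from Born samples and polynomially many entries, approximates the whole tensor. Its error is at most an absolute constant times the best error at bond dimension $\chi$, plus a term that can be made inverse polynomially small. To our knowledge, this is the first polynomial-time guarantee for tensor-train cross approximation in the full Frobenius norm that tolerates model error and assumes neither conditioning nor incoherence. We extend it to continuous coordinates (Theorem~\ref{thm:cont}). We also use it to perform agnostic MPS tomography of arbitrary pure states with samples and amplitudes in place of quantum copies (Theorem~\ref{thm:agn}).

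The proof views each Born sample as a random rank-one operator whose mean is a reduced density operator. Products of these operators filter out small Schmidt coefficients, and applying one filter at every cut produces an MPS. The sources of the individual ideas are credited in Section~\ref{sec:phys}, and complete proofs are in the appendices.

{\bf Notation}: We write $[K]=\{1,\dots,K\}$, and $A(i,j)$ for an entry of a matrix. The $\ell_2$ or $L^2$ norm is $\|\cdot\|$, the trace norm is $\|\cdot\|_1$, and $\preceq$ is the positive semidefinite order. A state is a unit vector, and $\ol\varphi=\varphi/\|\varphi\|$, with $\ol 0$ an arbitrary state. Constants in $O(\cdot)$ are absolute unless stated otherwise. Throughout, $n,d\ge2$ and $0<\epsilon<1$.

\section{Basic Concepts}

\subsection{Quantum States and Entanglement}

A configuration is $x=(x_1,\dots,x_n)$, with $x_k\in\{0,\dots,d-1\}$ in the discrete setting and $x_k\in\R^D$ in the continuous setting. Integrals denote sums in the discrete setting. In the continuous setting we fix a Borel version of the state $\psi$. A \emph{Born sample} is a configuration drawn with density $|\psi|^2$.

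Cut $k\in[n-1]$ splits $x$ into a prefix $u=(x_1,\dots,x_k)$ and a suffix $v$. The rank and singular values of the kernel $\varphi(u,v)$ are the Schmidt rank and Schmidt coefficients of $\varphi$ at that cut. The reduced density operator of $\psi$ on the first $k$ sites is
\begin{equation}
\rho_k=\int\psi(\cdot,v)\,\psi(\cdot,v)^\dagger\,dv .
\end{equation}
An operator on the first $k$ sites acts as the identity on the other sites. Let $\MPS_\chi$ be the set of vectors, of any norm, with Schmidt rank at most $\chi$ at every cut. These are the tensor trains of rank $\chi$ \cite{Ose}. We measure entanglement by
\begin{equation}
\delta_\chi(\psi)=\inf_{\varphi\in\MPS_\chi}\|\psi-\varphi\| .
\end{equation}
The best fidelity with $\psi$ of a state in $\MPS_\chi$ is $1-\delta_\chi(\psi)^2$.

The infidelity of $\ol\varphi$ is the squared distance from $\psi$ to the line through $\ol\varphi$. Hence, for every $\varphi$,
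\begin{equation}\label{eq:fid}
\tfrac14\|\ol\varphi\,\ol\varphi^\dagger-\psi\psi^\dagger\|_1^2
=\tfrac12\|\ol\varphi\,\ol\varphi^\dagger-\psi\psi^\dagger\|_F^2
=1-|\ip{\ol\varphi}{\psi}|^2\le\|\varphi-\psi\|^2 .
\end{equation}

\subsection{Transformer}

We use the architecture of \cite{QQH}. The hidden state is a matrix $H\in\R^{E\times(N+1)}$ whose columns are called tokens. Each of the $L$ layers applies two maps in turn.
\begin{itemize}
\item {\bf Attention layer.} With $M$ heads and the entrywise sigmoid $\sigma(y)=1/(1+e^{-y})$,
\[
H\mapsto H+\frac1N\sum_{m=1}^MV_mH\,\sigma(H^\top Q_m^\top K_mH).
\]
\item {\bf Feed-forward layer.} $H\mapsto H+U\,\mathrm{ReLU}(U'H)$.
\end{itemize}
All weight matrices are $E\times E$, and $E$ is called the width. An input token consists of a configuration, a positional encoding that depends only on the position of the token, zero padding, and the real and imaginary parts of the label. The last token carries the query and the label zero. The prediction is read from its last two coordinates after layer $L$. As in \cite{QQH}, arithmetic is exact and the weights are constructed explicitly.

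\section{Generalization from Spliced Contexts}

\subsection{In-context Learning}

Fix an integer $T\ge1$ and a damping parameter $\eta\in(0,1]$. For each cut $k$ draw $T$ Born samples, all independent, and split them at that cut:
\[
z_t^k=(u_t^k,v_t^k)\sim|\psi|^2,\qquad k\in[n-1],\ t\in[T].
\]
We call these samples \emph{pivots}. Let $u_t^0$ and $v_t^n$ be empty strings. For a local value $s$, define the $T\times T$ matrices
\begin{equation}\label{eq:GW}
G_k(s)(i,j)=\psi(u_i^{k-1},s,v_j^k),\qquad
W_k(i,j)=\begin{cases}\psi(u_i^k,v_j^k),&i>j,\\ \psi(z_i^k)/\eta,&i=j,\\ 0,&i<j,\end{cases}
\end{equation}
where $k\in[n]$ for $G_k$ and $k\in[n-1]$ for $W_k$. In the discrete setting, the \emph{spliced context} lists the configurations in \eqref{eq:GW} and their amplitudes, in a fixed order of the indices. Its length is
\begin{equation}
N=ndT^2+(n-1)T(T+1)/2\le2ndT^2 .
\end{equation}
Producing it requires only Born sampling and amplitude evaluation. These are the two basic operations of variational Monte Carlo, and they define the access model of \cite{VdN,Tang}.

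The diagonal of $W_k$ is nonzero almost surely. We can therefore define the \emph{damped cross predictor}
\begin{equation}\label{eq:pred}
\wh\psi(x)=\big[G_1(x_1)\,W_1^{-1}\,G_2(x_2)\,W_2^{-1}\cdots W_{n-1}^{-1}\,G_n(x_n)\big](1,1).
\end{equation}
This is the tensor-train cross formula of \cite{OT} with two changes to each intersection matrix: the upper triangle is deleted, and the diagonal is divided by $\eta$. The predictor is an MPS of bond dimension at most $T$. It is homogeneous of degree one in the labels, so its direction can be computed from unnormalized amplitudes.

\subsection{Generalization Analysis}

The first theorem bounds the error summed over all configurations, including those that Born sampling never visits.

\begin{theorem}\label{thm:main}
Let $\psi$ be any discrete or continuous state, let $\chi\ge1$, and put $\delta=\delta_\chi(\psi)$. If
\begin{equation}\label{eq:cond}
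n\eta\,(\chi+\eta T\delta^2)\le\tfrac12,
\end{equation}
then the predictor \eqref{eq:pred} satisfies
\begin{equation}\label{eq:main}
\E\|\wh\psi-\psi\|^2\le10\Big(\delta^2+\frac{n\chi}{\eta T}\Big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The bound does not involve the local dimension, and it is invariant under changes of local basis. In particular, it does not depend on how complicated the signs look in the sampling basis.

For a convenient choice of parameters, take $\nu\in[1,n]$ and set
\begin{equation}\label{eq:par}
\eta=\frac1{4\nu n\chi},\qquad T=\Big\lceil\frac{3\nu n^2\chi^2}{\epsilon}\Big\rceil .
\end{equation}
If $\delta^2\le\nu\epsilon/n$, each of the two terms on the left of \eqref{eq:cond} is at most $1/4$, and so
\begin{equation}\label{eq:24}
\E\|\wh\psi-\psi\|^2\le24\epsilon .
\end{equation}
The choice $\nu=n$ tolerates model error $\delta^2\le\epsilon$. The choice $\nu=1$ gives a shorter context when $\delta^2\le\epsilon/n$.

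\begin{theorem}\label{thm:tf}
Fix $n,d,\chi,\epsilon$ and $\nu\in[1,n]$, and use the spliced context with parameters \eqref{eq:par}. There is a Transformer, depending only on these numbers, with
\begin{equation}
M=4,\qquad L=O\Big(\log\frac{nd\chi}{\epsilon}\Big),\qquad E=O(T+n\log d),\qquad N=O\Big(\frac{\nu^2n^5d\chi^4}{\epsilon^2}\Big),
\end{equation}
and the following property. Let $\psi$ be any state of $n$ qudits with $\delta_\chi(\psi)^2\le\nu\epsilon/n$. Draw one context, and let $\psi_{\rm TF}(x)$ be the prediction on query $x$. Then
\begin{equation}
\E\big[1-|\ip{\ol\psi_{\rm TF}}{\psi}|^2\big]\le51\epsilon .
\end{equation}
\end{theorem}

The construction is in Appendix~\ref{app:tf}. We have not tried to optimize the exponents.

\paragraph{Proof Sketch}
Fix a cut and a Born sample $z=(u',v')$, and define the random operator
\begin{equation}\label{eq:R}
(R_z\varphi)(u,v)=\frac{\psi(u,v')\,\varphi(u',v)}{\psi(u',v')} .
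\end{equation}
Its denominator may be tiny, but the Born weight cancels it in the second moment. One finds $\E R_z\varphi=\rho_k\varphi$ and $\E\|R_z\varphi\|^2\le\|\varphi\|^2$. Consequently
\begin{equation}\label{eq:F}
F_k=I-(I-\eta R_{z_T^k})\cdots(I-\eta R_{z_1^k})
\qquad\text{has mean}\qquad
f_k=I-(I-\eta\rho_k)^T .
\end{equation}
The operator $f_k$ retains the eigenspaces of $\rho_k$ with eigenvalue well above $1/(\eta T)$ and suppresses those well below. Expanding the products shows that $\wh\psi=F_1\cdots F_{n-1}\psi$.

It remains to prevent errors from growing exponentially along the chain. For the bias, the part removed by a filter has only small Schmidt coefficients, so it is nearly orthogonal to every low-rank vector. For the variance, the noise created at cut $k$ has a reduced density operator dominated by a small multiple of $\rho_k$. The remaining filters act only to the left of that cut, so they amplify this noise no more than they amplify $\psi$.

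The Transformer evaluates \eqref{eq:pred}. It inverts the triangular matrices by repeated squaring and multiplies the $n$ factors by doubling.

\subsection{Physical Consequences}\label{sec:phys}

By \eqref{eq:fid}, Theorem~\ref{thm:tf} controls the predicted density operator in trace norm, and hence all bounded observables at once. The norm of $\wh\psi$ can also be computed in polynomial time by contracting \eqref{eq:pred}.

As an example, consider nearest-neighbor Hamiltonians on a chain with fixed $d$, terms of norm at most one, a unique ground state, and a fixed lower bound on the gap. By \cite{AKLV}, their ground states are approximated to any fixed inverse polynomial accuracy with $\chi=n^{o(1)}$. For $\epsilon\ge1/\mathrm{poly}(n)$, one Transformer of depth $O(\log n)$ therefore learns all of them to expected infidelity $\epsilon$ from $N=n^{5+o(1)}/\epsilon^2$ spliced examples. It is not told the Hamiltonian.

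For continuous coordinates, the entries of $G_k(x_k)$ depend on the query. A bound on the mean oscillator energy lets a finite context replace them.

\begin{theorem}\label{thm:cont}
Let $\psi\in H^1(\R^{nD})$ be a state with
\[
\int\big(|\nabla\psi|^2+|x|^2|\psi|^2\big)\,dx\le B,\qquad\delta_\chi(\psi)^2\le\nu\epsilon/n .
\]
Use the parameters \eqref{eq:par} and put $d=\lceil2B/\epsilon\rceil^D$. There is a query-independent spliced context of length at most $2ndT^2$ that yields a predictor $\check\psi$, supported on a box and constant on the cells of a grid, with
\[
\E\|\check\psi-\psi\|^2\le50\epsilon .
\]
Suppose also that $|\psi|\le\Lambda_0$, where $\Lambda_0\ge2$. Then a fixed four-head Transformer, given the cell of the query, computes $\check\psi$ on the box to $L^2$ error $\sqrt\epsilon$ with probability at least $1-\epsilon$. Its width is polynomial, and its depth logarithmic, in $n,D,\chi,1/\epsilon,\log B$ and $\log\Lambda_0$.
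\end{theorem}

The proof is in Appendix~\ref{app:cont}. The context is polynomial for fixed $D$. Here the cuts separate particles. A Slater determinant has $\binom nk$ equal Schmidt coefficients at cut $k$, so this theorem does not give an efficient learner for such states in first quantization.

The next theorem makes no assumption on entanglement.

\begin{theorem}\label{thm:agn}
Let $\psi$ be any state of $n$ qudits, and let $\chi\ge1$.
\begin{enumerate}
\item[(a)] For $\alpha\in(0,1]$, put $\tau=n\chi/\alpha^2$, $T=\lceil40n\tau^2/\alpha^2\rceil$ and $\eta=\tau/T$. With probability at least $9/10$, we have $\|\wh\psi\|\le2$ and
\[
|\ip{\varphi}{\wh\psi-\psi}|\le2\alpha\|\varphi\|\qquad\text{for all }\varphi\in\MPS_\chi .
\]
\item[(b)] There is a classical algorithm that uses $\mathrm{poly}(n,d,\chi,1/\epsilon)$ Born samples, non-adaptive amplitude queries and linear-algebra operations, and outputs a state $\varphi^\star\in\MPS_{\chi'}$ with $\chi'=O(n\chi/\epsilon^2)$. With probability at least $9/10$,
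\[
|\ip{\varphi^\star}{\psi}|^2\ge\max_{\varphi\in\MPS_\chi,\ \|\varphi\|=1}|\ip{\varphi}{\psi}|^2-\epsilon .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:agn}. In particular, any neural quantum state that can be sampled and evaluated efficiently can be converted efficiently into an MPS that competes with the best one of a prescribed bond dimension.

The predictor also tolerates slightly inexact data. Suppose that the labels are values of a fixed function $\psi'$ with $\|\psi'-\psi\|\le\zeta<1$, and that the pivots are independent with laws within total variation distance $\zeta$ of $|\psi|^2$. Then $\|\ol{\psi'}-\psi\|\le2\zeta$, so each of these laws is within $3\zeta$ of $|\ol{\psi'}|^2$. By coupling, outside an event of probability $3nT\zeta$ the predictor is $\|\psi'\|$ times that of an exact run on $\ol{\psi'}$. Moreover, $\delta_\chi(\ol{\psi'})\le\delta_\chi(\psi)+2\zeta$. Thus logarithmically many significant bits per label suffice.

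We now relate these results to earlier work.
\begin{itemize}
\item {\bf ICL for quantum states.} The problem and the architecture come from \cite{QQH}, which builds on \cite{Li}. Those works use independent examples and fixed features. Our context is different, and Section~\ref{sec:lim} explains why. We borrow from them the linearization of sigmoid attention. Programming linear algebra into attention, and composing transitions in logarithmic depth, are known techniques \cite{Gian,Liu}.

\item {\bf Cross approximation.} The formula of \cite{OT} has entrywise error bounds for maximum-volume pivots \cite{Sav}. The Frobenius bounds of \cite{Qin} contain a pivot-dependent conditioning factor raised to a power of order $\log n$, and they do not provide a way to find good pivots from few entries. Data samples are used as pivots in \cite{PPP}, where guarantees are left open. Near-optimal approximation at an enlarged rank is possible when all nonzero entries can be read \cite{MWZ}. Length-squared sampling for matrices \cite{FKV} rescales rows by their sampling probabilities, which here are unknown marginals of $|\psi|^2$.

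\item {\bf Learning from copies or queries.} Bakshi et al.\ \cite{Bak} obtain a guarantee like Theorem~\ref{thm:agn}(b) from quantum copies, also for mixed states. Cedillo Vayson de Pradenne and Cotler \cite{CC} make it proper. We take from these works the comparison of discarded Schmidt components with low-rank vectors, and the rounding step in Appendix~\ref{app:agn}. Exactly low-rank functions are learnable from membership and equivalence queries \cite{Bei}, and low-rank probability distributions from conditional samples \cite{LM}.

\item {\bf The random filter.} The closest precursor is the analysis of randomly pivoted LU by Gilles and Wilber \cite{GW}, which contains the one-step moment computation of Lemma~\ref{lem:mom} for $\varphi=\psi$. Their method treats matrices, takes undamped steps, and samples from successive Schur complements. Its error bound has a factor $4^k$ after $k$ steps. Our damped steps need samples from $\psi$ only, and they compose across cuts. Exchanging parts of samples is familiar from the swap estimator of R\'enyi entropy \cite{HGKM}, and \eqref{eq:F} resembles density matrix exponentiation \cite{LMR}. The triangular form of a product of rank-one updates is standard; see, e.g., \cite{Yang}. Our bias and variance arguments are related to the quantum union bound \cite{Gao} and to analyses of stochastic gradient descent \cite{BBG}, respectively.
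\end{itemize}

\section{Necessity of the Assumptions}\label{sec:lim}

The following observations show why our results involve a bond dimension, Born samples, and additional queries. The first two are elementary. The third translates a theorem of Daniely and Vardi \cite{DV}. It uses their assumption that, for every polynomial stretch, some predicate of constant arity makes Goldreich's generator on a random hypergraph pseudorandom with distinguishing advantage at most $1/3$.

\begin{proposition}\label{prop:lim}
\begin{enumerate}
\item[(i)] Let $\chi=2^p$ and $n\ge2p$. Every learner that sees $N$ labeled configurations, Born sampled or adaptively chosen, has expected fidelity at most $(N+1)/\chi^2$ on some $n$-qubit state in $\MPS_\chi$.
\item[(ii)] Every learner that makes $N$ adaptive amplitude queries and receives no Born samples has expected fidelity at most $(N+1)/d^n$ on some product state.
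\item[(iii)] Under the assumption above, no algorithm running in time $\mathrm{poly}(n,1/\beta)$ achieves the following for all $n$-qubit states $\psi\in\MPS_n$: given only independent labeled Born samples, it outputs with probability at least $1-\beta$ an efficiently evaluable $\varphi$ with $\|\varphi-\psi\|^2\le1/4$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:lim}.

\section{Conclusion}

Closeness to an MPS suffices for a fixed Transformer of logarithmic depth to learn a many-body state from a polynomial spliced context. The reason is a cross formula whose error over the entire Hilbert space is controlled by entanglement. The same formula gives a classical algorithm for agnostic MPS tomography from samples and amplitudes.

Several questions remain. Our context length is far above the $O(nd\chi^2)$ parameters of an MPS, and we do not know the optimal length for efficient learners. The site order is given, and the bounds are not polynomial for general two-dimensional area-law states. Finally, our weights are large and are set by construction. We do not show that training finds them, and we report no numerical experiments.

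\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first identify the predictor with a product of filters, and then bound its bias and variance. With $F_k$ and $f_k$ as in \eqref{eq:F}, put
\[
\tau=\eta T,\qquad h_k=I-f_k=(I-\eta\rho_k)^T,\qquad\Phi=f_1f_2\cdots f_{n-1}.
\]
Both $f_k$ and $h_k$ lie between $0$ and $I$, so $\Phi$ is a contraction.

\subsection{The Predictor as a Product of Filters}

\begin{lemma}\label{lem:prod}
Define $\psi_n=\psi$ and $\psi_k=F_k\psi_{k+1}$. Almost surely, $\psi_1(x)=\wh\psi(x)$ for all $x$.
\end{lemma}

\begin{proof}
Fix $k$ and omit it from the pivots. For a function $\varphi$, let $\varphi_0=\varphi$ and $\varphi_t=(I-\eta R_{z_t})\varphi_{t-1}$, and put $y_t(v)=\eta\,\varphi_{t-1}(u_t,v)/\psi(z_t)$. By \eqref{eq:R},
\[
\varphi_t(u,v)=\varphi(u,v)-\sum_{j\le t}\psi(u,v_j)\,y_j(v).
\]
Evaluating the identity for $\varphi_{t-1}$ at $u=u_t$ gives
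\[
\frac{\psi(z_t)}{\eta}\,y_t(v)+\sum_{j<t}\psi(u_t,v_j)\,y_j(v)=\varphi(u_t,v).
\]
This is a linear system with matrix $W_k$. Since $F_k\varphi=\varphi-\varphi_T$,
\[
(F_k\varphi)(u,v)=\sum_{i,j}\psi(u,v_j)\,W_k^{-1}(j,i)\,\varphi(u_i,v).
\]
Now fix $x$, and let $c_k\in\C^T$ have entries $\psi_k(u_i^{k-1},x_k,\dots,x_n)$. The last display gives $c_k=G_k(x_k)W_k^{-1}c_{k+1}$. The vector $c_n$ is the first column of $G_n(x_n)$, and $c_1(1)=\psi_1(x)$.
\end{proof}

For a random function $\varphi$ with $\E\|\varphi\|^2<\infty$, define its averaged reduced density operator
\[
\Sigma_k(\varphi)=\E\int\varphi(\cdot,v)\,\varphi(\cdot,v)^\dagger\,dv .
\]
It is positive and has trace $\E\|\varphi\|^2$. If $\E[\xi\mid\varphi]=0$, then $\Sigma_k(\varphi+\xi)=\Sigma_k(\varphi)+\Sigma_k(\xi)$.

\begin{lemma}\label{lem:mom}
Let $z$ be a Born sample, split at cut $k$ and independent of $\varphi$. Then
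\[
\E[R_z\varphi\mid\varphi]=\rho_k\varphi,\qquad\Sigma_k(R_z\varphi)\preceq\big(\E\|\varphi\|^2\big)\,\rho_k .
\]
\end{lemma}

\begin{proof}
By conditioning, we may take $\varphi$ fixed. The density $|\psi(u',v')|^2$ cancels the squared denominator of \eqref{eq:R}, so
\[
\Sigma_k(R_z\varphi)=\int_{\psi(u',v')\ne0}\psi(\cdot,v')\,\psi(\cdot,v')^\dagger\,\|\varphi(u',\cdot)\|^2\,du'dv'\preceq\|\varphi\|^2\rho_k .
\]
In particular, $R_z\varphi$ is a square-integrable random vector, also in the continuous setting. Its mean at $(u,v)$ is $\int\psi(u,v')\,\psi(u',v')^*\,\varphi(u',v)\,du'dv'=(\rho_k\varphi)(u,v)$.
\end{proof}

The pivots are independent, so these two lemmas give $\E\wh\psi=\Phi\psi$.

\subsection{Bias}

For a vector $b$, let $\|b\|_{(k)}$ be its largest Schmidt coefficient at cut $k$. If $a$ has Schmidt rank at most $\chi$ at that cut, the duality of the trace and operator norms gives
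\begin{equation}\label{eq:dual}
|\ip ab|\le\sqrt\chi\,\|a\|\,\|b\|_{(k)} .
\end{equation}

\begin{lemma}\label{lem:bias}
Let $\gamma=\sqrt{n\chi/(e\tau)}$ and $q(\varphi)=(\|\varphi\|^2-\|\Phi^\dagger\varphi\|^2)^{1/2}$. Then
\begin{equation}\label{eq:weak}
|\ip{\varphi}{\psi-\Phi\psi}|\le\gamma\,q(\varphi)\le\gamma\|\varphi\|\qquad\text{for all }\varphi\in\MPS_\chi,
\end{equation}
and $\|\psi-\Phi\psi\|\le2\delta_\chi(\psi)+3\gamma$.
\end{lemma}

\begin{proof}
Put $\varphi^{(1)}=\varphi$ and $\varphi^{(k+1)}=f_k\varphi^{(k)}$, so that $\varphi^{(n)}=\Phi^\dagger\varphi$. From $I-\Phi=\sum_kf_1\cdots f_{k-1}h_k$ we get
\[
\ip{\varphi}{\psi-\Phi\psi}=\sum_{k=1}^{n-1}\ip{h_k^{1/2}\varphi^{(k)}}{h_k^{1/2}\psi}.
\]
The operators $f_1,\dots,f_{k-1},h_k^{1/2}$ all act to the left of cut $k$. Hence $h_k^{1/2}\varphi^{(k)}$ has Schmidt rank at most $\chi$ there. The squared Schmidt coefficients of $h_k^{1/2}\psi$ at that cut are $\lambda(1-\eta\lambda)^T\le\lambda e^{-\tau\lambda}\le1/(e\tau)$, where $\lambda$ runs over the eigenvalues of $\rho_k$. By \eqref{eq:dual} and Cauchy--Schwarz,
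\[
|\ip{\varphi}{\psi-\Phi\psi}|\le\gamma\Big(\sum_k\ip{\varphi^{(k)}}{h_k\varphi^{(k)}}\Big)^{1/2}.
\]
Since $h_k\preceq I-f_k^2$, the $k$th summand is at most $\|\varphi^{(k)}\|^2-\|\varphi^{(k+1)}\|^2$. These bounds telescope to $q(\varphi)^2$, which proves \eqref{eq:weak}.

For the second claim, define $r\ge0$ by $r^2=2\operatorname{Re}\ip{\psi}{\psi-\Phi\psi}$. Expanding the squares shows
\[
\|\psi-\Phi\psi\|^2=r^2-(1-\|\Phi\psi\|^2)\le r^2,\qquad
q(\psi)^2=r^2-\|\psi-\Phi^\dagger\psi\|^2\le r^2 .
\]
The function $q=\|(I-\Phi\Phi^\dagger)^{1/2}\,\cdot\,\|$ is a seminorm dominated by the norm, so $q(\varphi)\le r+\|\psi-\varphi\|$. In the first argument of the inner product defining $r^2$, write $\psi=(\psi-\varphi)+\varphi$ with $\varphi\in\MPS_\chi$. Apply \eqref{eq:weak}, and let $\|\psi-\varphi\|$ tend to $\delta=\delta_\chi(\psi)$. This gives
\[
r^2/2\le\delta r+\gamma(r+\delta).
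\]
Therefore $r\le\delta+\gamma+\sqrt{(\delta+\gamma)^2+2\gamma\delta}\le2\delta+3\gamma$.
\end{proof}

\subsection{Variance}

Let $\Gamma$ be any number such that
\begin{equation}\label{eq:Gam}
\sum_{t=0}^{T-1}\tr\big[\rho_k(I-\eta\rho_k)^{2t}\big]\le\Gamma\quad\text{for all }k,\qquad\text{and put}\quad\kappa=\eta^2\Gamma .
\end{equation}

\begin{lemma}\label{lem:cut}
Suppose $\kappa<1$. Let $\varphi$ be independent of the pivots at cut $k$, with $\Sigma_k(\varphi)\preceq c\rho_k$. Then
\[
\Sigma_k(F_k\varphi)\preceq\frac{c}{1-\kappa}\,\rho_k,\qquad
\E\|(F_k-f_k)\varphi\|^2\le\frac{2c\kappa\Gamma}{(1-\kappa)^2\,T}.
\]
\end{lemma}

\begin{proof}
By scaling, assume $c=1$, and omit the index $k$. Let $A=I-\eta\rho$, take $\varphi_t$ as in the proof of Lemma~\ref{lem:prod}, and define
\[
\xi_t=\varphi_t-A^t\varphi,\qquad s_t=\E\|\varphi_t\|^2,\qquad w_t=\E\|\xi_t\|^2,\qquad g_t=\tr(\rho A^{2t}).
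\]
Then $\xi_0=0$ and $\xi_{t+1}=A\xi_t-\eta(R_{z_{t+1}}-\rho)\varphi_t$. By Lemma~\ref{lem:mom}, the last term has mean zero given $\varphi,z_1,\dots,z_t$, and
\[
\Sigma\big((R_{z_{t+1}}-\rho)\varphi_t\big)=\Sigma(R_{z_{t+1}}\varphi_t)-\Sigma(\rho\varphi_t)\preceq s_t\rho .
\]
Thus $\Sigma(\xi_{t+1})\preceq A\Sigma(\xi_t)A+\eta^2s_t\rho$. By induction,
\begin{equation}\label{eq:ren}
\Sigma(\xi_t)\preceq\eta^2\sum_{j<t}s_j\,\rho A^{2(t-1-j)},\qquad w_t\le\eta^2\sum_{j<t}s_j\,g_{t-1-j}.
\end{equation}
Since $\E[\xi_t\mid\varphi]=0$, we also have $s_t=\E\|A^t\varphi\|^2+w_t\le g_t+w_t$.

Let $S=\sum_{t<T}s_t$. Summing the last inequality and using \eqref{eq:ren} gives $S\le\Gamma+\kappa S$, so $S\le\Gamma/(1-\kappa)$. As $F\varphi=f\varphi-\xi_T$ and $f$ commutes with $\rho$,
\[
\Sigma(F\varphi)=f\,\Sigma(\varphi)f+\Sigma(\xi_T)\preceq(1+\eta^2S)\rho\preceq\frac{\rho}{1-\kappa}.
\]

For the second bound, $g_t$ is nonincreasing, so $(t+1)g_t\le\Gamma$ for $t<T$. Let $\mu=\max_{t<T}(t+1)s_t$. Multiply the bound on $w_t$ in \eqref{eq:ren} by $t+1=(j+1)+(t-j)$. For $t\le T$ this yields
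\[
(t+1)w_t\le\eta^2\sum_{j<t}\big(\mu\,g_{t-1-j}+s_j\,\Gamma\big)\le\kappa(\mu+S).
\]
Hence $\mu\le\Gamma+\kappa(\mu+S)$, and so $\mu+S\le(\Gamma+S)/(1-\kappa)\le2\Gamma/(1-\kappa)^2$. The case $t=T$ now gives the stated bound on $w_T=\E\|(F-f)\varphi\|^2$.
\end{proof}

\begin{lemma}\label{lem:var}
If $n\kappa\le1/2$, then $\E\|\wh\psi-\Phi\psi\|^2\le4n\kappa\Gamma/T$.
\end{lemma}

\begin{proof}
The function $\psi_{k+1}$ depends only on pivots at cuts larger than $k$. We claim that
\[
\Sigma_k(\psi_{k+1})\preceq(1-\kappa)^{-(n-1-k)}\rho_k .
\]
For $k=n-1$ this is an equality. If it holds for $k$, then Lemma~\ref{lem:cut} gives $\Sigma_k(\psi_k)\preceq(1-\kappa)^{-(n-k)}\rho_k$. Tracing out site $k$ proves it for $k-1$.

By telescoping,
\[
\wh\psi-\Phi\psi=\sum_{k=1}^{n-1}f_1\cdots f_{k-1}(F_k-f_k)\psi_{k+1}.
\]
The $k$th term depends only on pivots at cuts $k,\dots,n-1$, and it has mean zero given those at cuts larger than $k$. The terms are therefore orthogonal in expectation. The $f_j$ are contractions, so by Lemma~\ref{lem:cut} each term has mean squared norm at most $2\kappa\Gamma(1-\kappa)^{-n}/T$. Finally, $(1-\kappa)^n\ge1-n\kappa\ge1/2$.
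\end{proof}

\subsection{Combining the Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An eigenvalue $\lambda$ of $\rho_k$ contributes at most $\min\{1/\eta,T\lambda\}$ to the sum in \eqref{eq:Gam}. By the Eckart--Young theorem, the eigenvalues after the largest $\chi$ sum to at most $\delta^2$. We may therefore take $\Gamma=\chi/\eta+T\delta^2$, and \eqref{eq:cond} becomes $n\kappa\le1/2$. Lemma~\ref{lem:var} bounds the variance by $2\Gamma/T=2(\chi/\tau+\delta^2)$. Since $9/e<4$, Lemma~\ref{lem:bias} bounds the squared bias by $(2\delta+2\sqrt{n\chi/\tau})^2\le8(\delta^2+n\chi/\tau)$. Adding the two bounds gives \eqref{eq:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:tf}}\label{app:tf}

The following lemma is deterministic. It treats \eqref{eq:pred} as a function of the labels and the query.

\begin{lemma}\label{lem:emu}
Let $\Lambda\ge\max\{4,1/\eta\}$ and $0<\zeta\le1$. There is a Transformer with
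\[
M=4,\qquad L=O\big(\log(nT)+\log\log(\Lambda/\zeta)\big),\qquad E=O(T+n+\log\Lambda)
\]
whose output is within $\zeta$ of \eqref{eq:pred} whenever all configurations lie in $\{0,\dots,d-1\}^n$, all labels have modulus at most $\Lambda$, and all labels of pivots have modulus at least $1/\Lambda$.
\end{lemma}

\begin{proof}
We first write a program in ideal operations, and then realize them by sigmoid attention. The padding of a token is divided into a constant number of registers, each holding a complex number or a vector in $\C^T$. Positional coordinates are never modified.

\emph{Ideal operations.} Let $H_p$ denote token $p$. An ideal attention step adds the following quantity to a register of each token $p'$:
\begin{equation}\label{eq:ideal}
\sum_{p:\ a_p=b_{p'}}\mathsf A(H_p,H_{p'})\,\mathsf V(H_p).
\end{equation}
Here $\mathsf A$ is complex valued and real bilinear, $\mathsf V$ is real linear, and the integer addresses $a_p,b_{p'}$ depend only on position. The positional encoding contains the constant $1$, the index $s$, and one-hot vectors for the indices $k,i,j$ in \eqref{eq:GW}. It also contains $a,a^2,b,b^2$ for each of the $O(\log n)$ addressing patterns used below.

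A token that addresses itself can multiply a register by a stored scalar. A feed-forward layer can perform any affine update of the registers, because $y=\mathrm{ReLU}(y)-\mathrm{ReLU}(-y)$. It can also evaluate a continuous piecewise linear function of one linear form, using a number of hidden units proportional to the number of pieces. We pad the width so that enough hidden units are available.

For each $(k,i)\in[n]\times[T]$, call the token of the entry $G_k(0)(i,1)$ the \emph{row token} $(k,i)$. The row tokens with a given $k$ form block $k$, which stores $T\times T$ matrices row by row. One step \eqref{eq:ideal} computes a product $XY$. The token holding row $i$ of $X$ addresses the block holding $Y$. The form $\mathsf A$ extracts $X(i,j)$ using the one-hot row index $j$ of the sender, and $\mathsf V$ returns row $j$ of $Y$. All blocks work in parallel.

\emph{The program.}
\begin{enumerate}
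\item \emph{Selection.} The token of $G_k(s)(i,j)$ addresses the query and extracts $x_k$ using its one-hot vector for $k$. It multiplies its label by $\max\{0,1-|x_k-s|\}$, which is the indicator of $s=x_k$.

\item \emph{Gathering.} Row token $(k,i)$ addresses the tokens of $G_k(s)(i,j)$ for all $s,j$. It sums their selected labels times their one-hot vectors for $j$, and so obtains row $i$ of $G_k(x_k)$. In two similar steps it obtains row $i$ of the strictly lower triangular part $W_k^<$ of $W_k$, and the pivot label $\omega=\psi(z_i^k)$. For $k=n$ we set $W_n^<=0$ and $\omega=\eta$, which corresponds to $W_n=I$.

\item \emph{Reciprocals.} The token computes $y=|\omega|^2\in[\Lambda^{-2},\Lambda^2]$. Let $r_0$ be the value at $y$ of the linear interpolant of $1/y$ at powers of two. This needs $O(\log\Lambda)$ pieces, and $1\le yr_0\le9/8$. The token performs $J\ge1$ Newton steps $r_{l+1}=r_l(2-yr_l)$. Each step squares $1-yr_l$, so $0\le1-yr_J\le8^{-2^J}$. Block $k$ forms the diagonal matrix $Z_k$ with entries $\eta\,\omega^*r_J\approx\eta/\omega$.

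\item \emph{Inversion.} The matrix $Y_k=-Z_kW_k^<$ satisfies $Y_k^T=0$, where $T$ is an exponent. By repeated squaring, block $k$ computes
\[
(I-Y_k)^{-1}Z_k=\prod_{l=0}^{\lceil\log_2T\rceil-1}\big(I+Y_k^{2^l}\big)\,Z_k .
\]
With exact reciprocals this equals $W_k^{-1}$. The block multiplies it on the left by $G_k(x_k)$ and calls the result $X_k$.

\item \emph{Product.} For $l=0,\dots,\lceil\log_2n\rceil-1$, every block with $k+2^l\le n$ adds $X_k(X_{k+2^l}-I)$ to $X_k$. Afterwards block $1$ holds the ordered product of all $n$ original matrices. The query token copies its $(1,1)$ entry to the output coordinates.
\end{enumerate}
The program has $O(J+\log T+\log n)$ layers.

\emph{Accuracy of the program.} An entry of $(I-Y_k)^{-1}Z_k$ is a sum over strictly decreasing sequences of indices, and such a sequence is determined by a subset of $[T]$. The output is therefore a sum of at most $2^{nT}$ monomials. Each has at most $nT$ labels and at most $nT$ entries of the matrices $Z_k$ as factors, all of modulus at most $\Lambda$. Each entry of $Z_k$ is its exact value times a number in $[1-8^{-2^J},1]$. The total error is thus at most
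\[
nT\,8^{-2^J}(2\Lambda^2)^{nT}.
\]
This is below $\zeta/2$ for some $J=O(\log(nT)+\log\log(\Lambda/\zeta))$.

\emph{Realization by sigmoid attention.} Write $\mathsf A\mathsf V=(\operatorname{Re}\mathsf A)\mathsf V+(\operatorname{Im}\mathsf A)(\mathrm i\mathsf V)$. It suffices to realize \eqref{eq:ideal} for a real form $\mathsf A$ with two heads. The quantity $\Delta=(a_p-b_{p'})^2$ is bilinear in the positional coordinates of the two tokens. For $\theta>0$, give the heads the scores $\theta\mathsf A-\Delta/\theta$ and $-\Delta/\theta$, and the value maps $\pm(4N/\theta)\mathsf V$. The total coefficient of $\mathsf V(H_p)$ is
\[
\frac4\theta\Big[\sigma\Big(\theta\mathsf A-\frac\Delta\theta\Big)-\sigma\Big(-\frac\Delta\theta\Big)\Big].
\]
By the mean value theorem, as $\theta\to0$ this tends to $\mathsf A$ if $\Delta=0$ and to $0$ if $\Delta\ge1$, uniformly for bounded $\mathsf A$. The inputs lie in a compact set, and all ideal layers are continuous in the non-positional coordinates. By induction over the layers, the network converges uniformly to the program. Choose $\theta$ so that the outputs differ by at most $\zeta/2$.
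\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tf}]
Apply Lemma~\ref{lem:emu} with $\Lambda=\max\{4,1/\eta,\sqrt{nTd^n/\epsilon}\}$ and $\zeta=\sqrt{\epsilon/d^n}$. This gives the stated depth and width. All labels have modulus at most one. A Born sample $z$ satisfies $|\psi(z)|<1/\Lambda$ with probability at most $d^n/\Lambda^2$, so the hypotheses of the lemma hold with probability at least $1-\epsilon$. On that event $\|\psi_{\rm TF}-\wh\psi\|^2\le\epsilon$, and by \eqref{eq:fid} the infidelity is at most $2\|\wh\psi-\psi\|^2+2\epsilon$. Otherwise it is at most one. By \eqref{eq:24}, its expectation is at most $48\epsilon+2\epsilon+\epsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cont}}\label{app:cont}

Put $r=\sqrt{B/\epsilon}$, and divide $[-r,r)^D$ into $d=\lceil2B/\epsilon\rceil^D$ congruent cubes. Their side $\ell$ is at most $\sqrt{\epsilon/B}$. Independently of the pivots, draw one uniform point in each cube for each particle $k$, all independently. Form the context \eqref{eq:GW} with $s$ ranging over the $d$ points drawn for particle $k$.

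For $x\in\Omega=[-r,r)^{nD}$, obtain $\tilde x$ by replacing each $x_k$ with the point drawn for particle $k$ in its cube. Then $\tilde x$ is uniform in the $nD$-dimensional cell containing $x$. Define $(\mathcal S\varphi)(x)=\varphi(\tilde x)$ on $\Omega$ and $\mathcal S\varphi=0$ elsewhere. The predictor is $\check\psi=\mathcal S\wh\psi$, which is determined by the context.

For $\varphi$ independent of the grid points, $\E\|\mathcal S\varphi\|^2=\E\int_\Omega|\varphi|^2$. Hence \eqref{eq:24} gives $\E\|\mathcal S(\wh\psi-\psi)\|^2\le24\epsilon$. Let $\psi_C$ be the mean of $\psi$ on a cell $C$. The Poincar\'e constant of a cube of side $\ell$ is $\ell^2/\pi^2$ in every dimension, so
\[
\E\|\mathcal S\psi-\psi\|^2=\int_{\Omega^c}|\psi|^2+2\sum_C\int_C|\psi-\psi_C|^2
\le\frac1{r^2}\int|x|^2|\psi|^2+\frac{2\ell^2}{\pi^2}\int|\nabla\psi|^2\le\epsilon .
\]
It follows that $\E\|\check\psi-\psi\|^2\le48\epsilon+2\epsilon$.

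For the Transformer, enter every configuration through the indices of its cubes, using index $0$ for a coordinate outside the box. For any $r'>0$, a Born sample satisfies
\[
\Pr\big(|\psi(z)|<1/\Lambda\big)\le B/r'^2+(2r')^{nD}/\Lambda^2 .
\]
Take $r'^2=2nTB/\epsilon$. The right side is at most $\epsilon/(nT)$ for some $\Lambda\ge\max\{4,1/\eta,\Lambda_0\}$ with $\log\Lambda=O(\log\Lambda_0+nD\log(nTB/\epsilon))$. Here $B\ge nD$ by the uncertainty principle. A union bound and Lemma~\ref{lem:emu} with $\zeta=\sqrt{\epsilon/(2r)^{nD}}$ complete the proof. \qed

\section{Proof of Theorem~\ref{thm:agn}}\label{app:agn}

(a) The choice $\Gamma=T$ satisfies \eqref{eq:Gam} for every state. Then $n\kappa=n\tau^2/T\le\alpha^2/40$, and Lemma~\ref{lem:var} gives $\E\|\wh\psi-\Phi\psi\|^2\le\alpha^2/10$. By Markov's inequality, $\|\wh\psi-\Phi\psi\|\le\alpha$ with probability at least $9/10$. On this event $\|\wh\psi\|\le2$. The overlap bound follows from \eqref{eq:weak}, because $\gamma\le\alpha$.

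(b) Put $\alpha=\epsilon/12$ and $\chi'=\lceil n\chi/\alpha^2\rceil$. Apply (a) with $\chi'$ in place of $\chi$, and assume that its conclusion holds. We round $\wh\psi$ by one sweep of singular value truncations, which takes polynomially many operations on an explicit MPS \cite{Ose}.

In detail, let $\xi_0=\wh\psi$ and $P_0=I$. For $k=1,\dots,n-1$, let $P_k$ project onto the leading $\chi'$ left Schmidt vectors of $\xi_{k-1}$ at cut $k$, omitting those with zero coefficient, and set $\xi_k=P_k\xi_{k-1}$. Since $P_{k-1}\xi_{k-1}=\xi_{k-1}$, these Schmidt vectors lie in the range of $P_{k-1}$. Thus $P_k\preceq P_{k-1}$ and $\xi_k=P_k\wh\psi$. The final vector $\xi=\xi_{n-1}$ is fixed by every $P_k$, so
\[
\xi\in\MPS_{\chi'},\qquad\ip{\xi}{\wh\psi}=\|\xi\|^2 .
\]

The operators $\Delta_k=P_{k-1}-P_k$ are mutually orthogonal projectors, and $\Delta_k$ acts on the first $k$ sites. The part discarded at cut $k$ is $\Delta_k\wh\psi$, and $\|\Delta_k\wh\psi\|_{(k)}\le\|\wh\psi\|/\sqrt{\chi'}$. Let $\varphi\in\MPS_\chi$ be a state of maximal fidelity with $\psi$. By \eqref{eq:dual},
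\[
|\ip{\varphi}{\wh\psi-\xi}|\le\sum_k|\ip{\Delta_k\varphi}{\Delta_k\wh\psi}|
\le2\sqrt{\chi/\chi'}\sum_k\|\Delta_k\varphi\|\le2\sqrt{n\chi/\chi'}\le2\alpha .
\]
Together with (a), this gives $\|\xi\|\ge|\ip{\varphi}{\xi}|\ge|\ip{\varphi}{\psi}|-4\alpha$.

Output $\varphi^\star=\xi/\|\xi\|$, or a product state if $\xi=0$. If $|\ip{\varphi}{\psi}|\le6\alpha$, the claim is trivial. Otherwise $\xi\ne0$, and applying (a) to $\varphi^\star\in\MPS_{\chi'}$ yields
\[
|\ip{\varphi^\star}{\psi}|\ge\|\xi\|-2\alpha\ge|\ip{\varphi}{\psi}|-6\alpha .
\]
Squaring loses at most $12\alpha=\epsilon$. \qed

\section{Proof of Proposition~\ref{prop:lim}}\label{app:lim}

(i) Give the $\chi^2$ configurations of the first $2p$ qubits the amplitudes $\pm1/\chi$, with independent uniform signs, and put the other qubits in the basis state $0$. This state lies in $\MPS_\chi$, and its Born distribution does not depend on the signs. Given everything the learner has seen, the unseen signs are still independent and uniform. The seen part of $\psi$ has squared norm at most $N/\chi^2$. The overlap of the output state with the unseen part has mean zero and second moment at most $1/\chi^2$. The average fidelity is therefore at most $(N+1)/\chi^2$.

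(ii) Let $\psi$ be a uniformly random basis state, and fix the randomness of the learner. When all answers are zero, the learner makes $N$ fixed queries and outputs a fixed state. These queries find the nonzero amplitude with probability at most $N/d^n$. The fixed state has average fidelity $1/d^n$.

(iii) Under the stated assumption, \cite{DV} proves that for all constants $c,c'>0$, no efficient algorithm learns deterministic automata with $n^{c'}$ states to error $1/2-n^{-c}$ from uniform examples in $\{0,1\}^n$. For an automaton $\mathcal A$ with at most $n$ states, let $\psi(x)=2^{-n/2}(-1)^{\mathcal A(x)}$. At every cut the matrix $\psi(u,v)$ has at most $n$ distinct rows, so $\psi\in\MPS_n$. Its labeled Born samples are exactly uniform examples for $\mathcal A$. Each $x$ at which $\operatorname{Re}\varphi(x)$ does not have the sign of $\psi(x)$ contributes at least $2^{-n}$ to $\|\varphi-\psi\|^2$. Thus $\|\varphi-\psi\|^2\le1/4$ would give a hypothesis for $\mathcal A$ with error at most $1/4$, a contradiction. \qed

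\begin{thebibliography}{99}
\small

\bibitem{VC} F. Verstraete and J. I. Cirac, ``Matrix product states represent ground states faithfully,'' \emph{Phys. Rev. B} 73, 094423, 2006.

\bibitem{AKLV} I. Arad, A. Kitaev, Z. Landau, and U. Vazirani, ``An area law and sub-exponential algorithm for 1D systems,'' arXiv:1301.1162, 2013.

\bibitem{CT} G. Carleo and M. Troyer, ``Solving the quantum many-body problem with artificial neural networks,'' \emph{Science} 355, 602, 2017.

\bibitem{West} T. Westerhout, N. Astrakhantsev, K. S. Tikhonov, M. I. Katsnelson, and A. A. Bagrov, ``Generalization properties of neural network approximations to frustrated magnet ground states,'' \emph{Nat. Commun.} 11, 1593, 2020.

\bibitem{ZD} Y.-H. Zhang and M. Di Ventra, ``Transformer quantum state: A multipurpose model for quantum many-body problems,'' \emph{Phys. Rev. B} 107, 075147, 2023.

\bibitem{QQH} Z. Qin, Q. Qu, and A. O. Hero III, ``Generalization of Transformer-based neural quantum states via in-context learning,'' arXiv:2610.03463, 2026.

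\bibitem{Ose} I. V. Oseledets, ``Tensor-train decomposition,'' \emph{SIAM J. Sci. Comput.} 33, 2295, 2011.

\bibitem{VdN} M. Van den Nest, ``Simulating quantum computers with probabilistic methods,'' \emph{Quantum Inf. Comput.} 11, 784, 2011.

\bibitem{Tang} E. Tang, ``A quantum-inspired classical algorithm for recommendation systems,'' in \emph{STOC}, 2019.

\bibitem{OT} I. Oseledets and E. Tyrtyshnikov, ``TT-cross approximation for multidimensional arrays,'' \emph{Linear Algebra Appl.} 432, 70, 2010.

\bibitem{Li} G. Li, Y. Jiao, Y. Huang, Y. Wei, and Y. Chen, ``Transformers meet in-context learning: A universal approximation theory,'' arXiv:2506.05200, 2025.

\bibitem{Gian} A. Giannou, S. Rajput, J. Sohn, K. Lee, J. D. Lee, and D. Papailiopoulos, ``Looped Transformers as programmable computers,'' in \emph{ICML}, 2023.

\bibitem{Liu} B. Liu, J. T. Ash, S. Goel, A. Krishnamurthy, and C. Zhang, ``Transformers learn shortcuts to automata,'' in \emph{ICLR}, 2023.

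\bibitem{Sav} D. V. Savostyanov, ``Quasioptimality of maximum-volume cross interpolation of tensors,'' \emph{Linear Algebra Appl.} 458, 217, 2014.

\bibitem{Qin} Z. Qin, A. Lidiak, Z. Gong, G. Tang, M. B. Wakin, and Z. Zhu, ``Error analysis of tensor-train cross approximation,'' in \emph{NeurIPS}, 2022.

\bibitem{PPP} J. R. Pareja Monturiol, A. Pozas-Kerstjens, and D. P\'erez-Garc\'ia, ``Tensorization of neural networks for improved privacy and interpretability,'' arXiv:2501.06300, 2025.

\bibitem{MWZ} A. V. Mahankali, D. P. Woodruff, and Z. Zhang, ``Near-linear time and fixed-parameter tractable algorithms for tensor decompositions,'' arXiv:2207.07417, 2022.

\bibitem{FKV} A. Frieze, R. Kannan, and S. Vempala, ``Fast Monte-Carlo algorithms for finding low-rank approximations,'' \emph{J. ACM} 51, 1025, 2004.

\bibitem{Bak} A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, and E. Tang, ``Learning the closest product state,'' in \emph{STOC}, 2025.

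\bibitem{CC} C. Cedillo Vayson de Pradenne and J. Cotler, ``Proper agnostic learning of matrix product states and tree tensor networks,'' arXiv:2609.30148, 2026.

\bibitem{Bei} A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio, ``Learning functions represented as multiplicity automata,'' \emph{J. ACM} 47, 506, 2000.

\bibitem{LM} A. Liu and A. Moitra, ``Model stealing for any low-rank language model,'' in \emph{STOC}, 2025.

\bibitem{GW} M. A. Gilles and H. Wilber, ``Low-rank approximation by randomly pivoted LU,'' arXiv:2601.22344, 2026.

\bibitem{HGKM} M. B. Hastings, I. Gonz\'alez, A. B. Kallin, and R. G. Melko, ``Measuring Renyi entanglement entropy in quantum Monte Carlo simulations,'' \emph{Phys. Rev. Lett.} 104, 157201, 2010.

\bibitem{LMR} S. Lloyd, M. Mohseni, and P. Rebentrost, ``Quantum principal component analysis,'' \emph{Nat. Phys.} 10, 631, 2014.

\bibitem{Yang} S. Yang, B. Wang, Y. Zhang, Y. Shen, and Y. Kim, ``Parallelizing linear Transformers with the delta rule over sequence length,'' in \emph{NeurIPS}, 2024.

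\bibitem{Gao} J. Gao, ``Quantum union bounds for sequential projective measurements,'' \emph{Phys. Rev. A} 92, 052331, 2015.

\bibitem{BBG} R. Berthier, F. Bach, and P. Gaillard, ``Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model,'' in \emph{NeurIPS}, 2020.

\bibitem{DV} A. Daniely and G. Vardi, ``From local pseudorandom generators to hardness of learning,'' in \emph{COLT}, 2021, arXiv:2101.08303.

\end{thebibliography}

\end{document}
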